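# The Universal Stability of Gaussian Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a probability distribution on $\mathbb R^d$ can be cut into nearly Gaussian pieces in essentially only one way. The misclassification distance between any two partitions is at most an absolute constant times the average non-Gaussianity of their cells. Nothing is assumed about the distribution, the dimension, the numbers of clusters, or their weights, covariances and separation. For arbitrary Gaussian mixtures, the distance between components is likewise at most an absolute constant times the sum of the total variation distance and the two Bayes errors. When every component can be classified with a small constant error, the bound is linear in total variation alone, and we determine the rate at which its best constant tends to one. We also obtain finite-sample guarantees that require no model for the data. The proofs rest on an isoperimetric inequality for arbitrarily many sets separated by polynomials.

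## 1 Introduction

Suppose that a Gaussian mixture has been fitted to an unknown distribution $Q$ and used to divide it into clusters. Could another Gaussian model describe $Q$ equally well and produce different clusters?

Zhang and Meilă [27] studied this question, following Meilă's uniqueness theorem for K-means [21]. They showed that two nearby spherical mixtures have nearby parameters under two conditions. The $K$ components of each mixture must be at least of order $\sqrt{\log K}$ standard deviations apart, and the total variation distance between the mixtures must be below the smallest weight. Their bound does not vanish with that distance, and they ask for a computable bound that is linear in it. The other robust identifiability theorems that we know [3, 4, 12, 13, 19, 24, 25] also have hypotheses or constants that deteriorate with $K$. They give no information when the misfit is a small fixed number and the clusters are many.

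We show that a guarantee holds without such conditions.

**Theorem 1 (Uniqueness of a Gaussian clustering).** *Let $Q$ be any probability distribution on $\mathbb R^d$. Call a finite partition $(C_k)$ of $\mathbb R^d$ $\epsilon$-Gaussian if there are Gaussians $N_k$ with*
$$\sum_k Q(C_k)\,\mathrm{KL}\big(Q(\cdot\mid C_k)\,\|\,N_k\big)\le\epsilon .$$
*After relabelling, any two $\epsilon$-Gaussian partitions agree outside a set of $Q$-probability $500\epsilon$.*

The two partitions need not have the same number of cells. The cells of one might be thin, cross the cells of the other at any angle, and live on many scales. Then each single pair of cells has a negligible intersection, so comparing two components at a time cannot prove the theorem. Our argument compares one Gaussian with all components of the other model at once.

Section 2 states a stronger form of Theorem 1, followed by the results on mixture parameters, likelihood and finite samples. Section 3 gives examples, and Section 4 compares with earlier work. The proofs are in Appendix A, with two auxiliary lemmas in Appendix B.

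## 2 Problem Formulation and Main Results

### 2.1 Problem Setup

Throughout, $C$ denotes an absolute constant whose value may change, and $\Phi$ is the standard normal distribution function.

**Model class.** A *mixture* $P$ is a finite list of weighted densities $f_i=\pi_i\varphi_i$, $i\in[K]$. Here $\varphi_i$ is the density of $N(\mu_i,\Sigma_i)$ with $\Sigma_i\succ0$, and the weights $\pi_i>0$ sum to one. We write $p=\sum_i f_i$, and also use $P$ for the distribution with this density. A second mixture $P'$ has components $g_j=\pi'_j\varphi'_j$, $j\in[K']$, and density $p'$.

A *clustering* is a measurable map $I$ from $\mathbb R^d$ to a finite set of labels. The mixture $P$ induces the clustering $I_P(x)=\arg\max_i f_i(x)$, with ties going to the smallest index. Its *Bayes error*
$$\mathrm{err}(P)=\int\big(p-\max_i f_i\big)$$
depends only on $P$ and can be evaluated by simulation. Most of our results concern all mixtures. One concerns the following class, which does not restrict the weights.

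**Definition 2.** $P\in\mathcal M(\epsilon)$ if there are measurable functions $\psi_i\ge0$ with $\sum_i\psi_i\le1$ and $\int\psi_i\varphi_i\ge1-\epsilon$ for every $i$.

In words, some randomized classifier errs with probability at most $\epsilon$ on each component. This implies $\mathrm{err}(P)\le\epsilon$.

**Distances between clusterings and between parameters.** A *matching* is a set $M$ of pairs $(i,j)$ in which no $i$ and no $j$ is repeated. The misclassification distance is the pseudometric
$$d_Q(I,J)=\min_M Q\big((I,J)\notin M\big).$$
For mixtures we use
$$D(P,P')=\frac12\min_M\Big[\sum_{(i,j)\in M}\|f_i-g_j\|_1+\sum_{i\text{ unmatched}}\pi_i+\sum_{j\text{ unmatched}}\pi'_j\Big].$$
This is the total variation distance between the laws of (label, observation) under the best relabelling. Hence $TV(P,P')\le D(P,P')$.

The distance $D$ controls all the parameters. By Lemma 12, an optimal matching satisfies $\sum_M|\pi_i-\pi'_j|\le 2D$ and $\sum_M\pi_i\min\{1,\Delta_{ij}\}\le1480\,D$, where
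$$\Delta_{ij}^2=\big\|\Sigma_i^{1/2}(\Sigma'_j)^{-1}(\mu'_j-\mu_i)\big\|^2+\tfrac12\big\|\Sigma_i^{1/2}(\Sigma'_j)^{-1}\Sigma_i^{1/2}-\mathrm{Id}\big\|_F^2 .$$

**Goodness of fit.** For finite measures let $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. We use the following standard facts. The function $h$ is a metric, $|\sqrt{\mu(E)}-\sqrt{\nu(E)}|\le h(\mu,\nu)$ for every set $E$, and $h^2(\sum\mu_i,\sum\nu_i)\le\sum h^2(\mu_i,\nu_i)$. For probability measures, $h^2\le\min\{2TV,\mathrm{KL}\}$.

The *non-Gaussianity* of a clustering $I$ is
$$G_Q(I)=\inf_P\sum_i h^2\big(Q|_{\{I=i\}},f_i\big).$$
The restrictions of $Q$ are not normalized, and $P$ ranges over mixtures with the same labels as $I$. Taking $\pi_i=Q(I=i)$ shows that an $\epsilon$-Gaussian partition has $G_Q\le\epsilon$.

With $f(x)=f_{I(x)}(x)$ we have
$$\sum_i h^2\big(Q|_{\{I=i\}},f_i\big)=h^2(Q,f)+\int(p-f).\tag{1}$$
Since $h^2(p,f)\le\int(p-f)$, it follows that
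$$G_Q(I_P)\le2h^2(Q,P)+3\,\mathrm{err}(P).\tag{2}$$

### 2.2 Preparation for the main results: an isoperimetric inequality

All our constants come from the next theorem. Let $T_m$ be the Chebyshev polynomial of degree $m\ge1$, so that $T_2(\kappa)=2\kappa^2-1$.

**Theorem 3.** *Let $\gamma$ be a finite measure on $\mathbb R^d$ with a positive log-concave density. Let $u_1,\dots,u_N$ be real polynomials of degree at most $m$. Fix $\kappa>1$, put $\lambda=T_m(\kappa)$, and define*
$$A_j=\{|u_j|<1,\ \ |u_k|>\lambda\text{ for all }k\ne j\},\qquad B=\mathbb R^d\setminus\bigcup_jA_j .$$
*Then*
$$\sum_j\gamma(A_j)-\max_j\gamma(A_j)\le\frac4{\kappa-1}\,\gamma(B).$$

So if the sets $A_j$ together carry most of the mass, then a single one does. The constant depends on neither $N$ nor $d$.

### 2.3 Main Theorems: Two Nearly Gaussian Clusterings Must Agree

**Theorem 4.** *For every probability distribution $Q$ on $\mathbb R^d$ and all clusterings $I,J$,*
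$$d_Q(I,J)\le250\,\big(G_Q(I)+G_Q(J)\big).$$

Theorem 1 follows at once. So does a guarantee for the classification loss
$$\mathrm{Loss}(I,P)=-\mathbb E_Q\log f_{I(X)}(X).$$
This loss is minimized by classification EM [10] and cross-entropy clustering [26], and it underlies the ICL criterion [5].

**Corollary 5.** *Let $Q$ have a density and finite differential entropy $H(Q)$. If $\mathrm{Loss}(J,P')\le\mathrm{Loss}(I,P)$, then*
$$d_Q(I,J)\le500\,\big(\mathrm{Loss}(I,P)-H(Q)\big),$$
*whatever the number of components of $P'$.*

We next turn to the parameters.

**Theorem 6.** *For all mixtures $P,P'$ on $\mathbb R^d$,*
$$D(P,P')\le63\,TV(P,P')+74\,\big(\mathrm{err}(P)+\mathrm{err}(P')\big).\tag{3}$$
*Moreover, for every $\eta\in(0,1]$,*
$$D(P,P')\le(1+\eta)\,TV(P,P')+\exp\!\big(C\eta^{-2}\log(2/\eta)\big)\big(\mathrm{err}(P)+\mathrm{err}(P')\big).\tag{4}$$

Thus overlap, measured by the Bayes error, is the only source of instability for Gaussian mixtures. If the overlap is small on every component, the additive term disappears.

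**Theorem 7.** *Let $\Lambda(\epsilon)$ be the least number such that*
$$D(P,P')\le\Lambda(\epsilon)\,TV(P,P')$$
*for all $d,K,K'$ and all $P,P'\in\mathcal M(\epsilon)$. For $0<\epsilon\le10^{-11}$ we have $\Lambda(\epsilon)\le70$ and*
$$\frac1{\sqrt2}\sqrt{\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}}\ \le\ \Lambda(\epsilon)-1\ \le\ C\sqrt{\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}}.$$

We make three remarks. First, a spherical mixture with $\|\mu_i-\mu_k\|\ge c(\sigma_i+\sigma_k)$ for $i\ne k$ lies in $\mathcal M((K-1)\Phi(-c))$, as one sees by placing a hyperplane between each pair of means. Theorem 7 therefore gives the linear bound requested in [27] whenever $c^2\ge2\log K+50$. For large $K$ this covers the whole range of [27], which requires $c\ge(1-o(1))\sqrt{8\log K}$.

Second, the linear rates in Theorems 4 and 6 cannot be improved; see Section 3.

Third, the proofs of Theorems 4 and 6 use only that the components are log-concave and have polynomial log-densities. For degree $m$ they give the same statements, with constants depending only on $m$. Log-concavity alone is not enough, since the uniform distribution on a square can be halved horizontally or vertically.

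So far the competing model has been charged for its own overlap. This can be avoided at the price of a dependence on $K'$. In that case every competitor that fits well is close to a refinement of $P$.

**Theorem 8.** *Let $P,P'$ be any mixtures, and suppose that $h^2(P,P')+K'\,\mathrm{err}(P)\le\xi$ with $0<\xi\le1$. There is a map $\tau:[K']\to[K]$ such that*
$$\frac12\sum_i\Big\|f_i-\sum_{j:\tau(j)=i}g_j\Big\|_1\le TV(P,P')+200\,\xi\log(6K'/\xi).\tag{5}$$
*If the right side is less than $\min_i\pi_i$, then $K'\ge K$. If in addition $K'=K$, the right side bounds $D(P,P')$.*

If $P'$ has at least the expected log-likelihood of $P$ under $Q$, then $h^2(P,P')\le4\,\mathrm{KL}(Q\|P)$. Theorem 8 therefore compares an output of EM with every fit of higher population likelihood. Some dependence on $K'$ is unavoidable, even for competitors with far fewer components than $P$.

**Proposition 9.** *For every $\epsilon>0$ there are a dimension $d$, a mixture $P\in\mathcal M(\epsilon)$ and a mixture $P'$ with $K'\le\epsilon K$ and $TV(P,P')\le\epsilon$, such that $D(P,P')\ge1-\epsilon$ and the left side of (5) is at least $1-\epsilon$ for every $\tau$.*

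Finally, the Hellinger distance to an unknown $Q$ cannot be estimated from a sample, but the proof needs only a weaker distance. Let $\mathcal W_K$ consist of the sets
$$\{\max_if_i\ge\tfrac94\max_jg_j\}\qquad\text{and}\qquad\{(I_P,I_{P'})\notin M\},$$
where $P,P'$ range over mixtures with at most $K$ components and $M$ ranges over matchings. Define
$$h_K(Q,Q')=\sup_{W\in\mathcal W_K}\big|\sqrt{Q(W)}-\sqrt{Q'(W)}\big|,\qquad L_Q(P)=h_K^2(Q,P)+\mathrm{err}(P).$$
Then $h_K$ is a pseudometric, and $h_K\le h$.

**Theorem 10.** *(a) For every probability distribution $Q$, including the empirical distribution of a data set, and all mixtures $P,P'$ with at most $K$ components,*
$$d_Q(I_P,I_{P'})\le1600\,\big(L_Q(P)+L_Q(P')\big).$$

*(b) Let $Q_n$ be the empirical distribution of $n$ independent draws from an arbitrary $Q$. Let $\hat P$ minimize $L_{Q_n}$, to within $1/n$, over mixtures with at most $K$ components. With probability at least $1-\delta$, every clustering $J$ with at most $K$ labels satisfies*
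$$d_Q(I_{\hat P},J)\le C\big(G_Q(J)+\zeta_n\big),\qquad\zeta_n=\frac{Kd^2\log(2nK)+\log(1/\delta)}n .$$

For example, suppose that $TV(Q,P)\le\eta$ for some mixture $P$ with $K$ components. By (2), the learned clustering mislabels a fresh draw from $P$, after relabelling, with probability at most $C(\mathrm{err}(P)+\eta+\zeta_n)$. Unlabelled data thus suffice to come within an absolute factor of the Bayes error of every Gaussian mixture, and the tolerated contamination does not shrink with $K$.

### 2.4 Proof Sketch for Theorem 4

*One component against a whole mixture.* Fix a component $f_i$ of the first model. At a typical point of its cell, $f_i$ is close to the density of $Q$. Exactly one $g_j$ is also close to that density, and the others are much smaller. So one of the quadratic polynomials $\log(g_j/f_i)$ is near zero and all the others are far from zero. By Theorem 3 with $\gamma=f_i$, it is the same $j$ at most points. The errors add up linearly over $i$. Exchanging the two models gives a map in the other direction, and the pairs on which the two maps agree form the matching.

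*The isoperimetric inequality.* Localization reduces Theorem 3 to a segment with a unimodal weight. There the sets $A_j$ appear as a sequence of runs, each with one label. The polynomial of a run is large at the end of the previous run, so the Remez inequality forces a proportional amount of $B$ beside or inside the run. We charge each run to this part of $B$, on the side facing the mode. Only the run at the mode is left uncharged.

## 3 Numerical Examples

**Many components at fixed separation.** Place any number of unit-covariance Gaussians, with any weights, at distinct points of a planar square grid of spacing $10$. Then $\mathrm{err}(P)\le4\Phi(-5)<1.2\cdot10^{-6}$. By (3), every mixture $P'$ with $TV(P,P')\le10^{-3}$ and $\mathrm{err}(P')\le10^{-4}$ has $D(P,P')<0.071$, whatever its covariances and number of components. The theorem of [27] requires $c\ge2\Phi^{-1}(1-1/(2K))$, which fails here once $K>80$. For a few balanced spherical components, the bounds of [27] are numerically better than ours.

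**The size of the constant.** Let $P$ be a very wide Gaussian on the line. Let $P'$ approximate it by unit-variance components spaced $2a$ apart, as in Lemma 13. In the limit of infinite width, $D=1$, $\mathrm{err}(P)=0$ and $\mathrm{err}(P')\le2\Phi(-a)$. Poisson summation gives
$$TV(P,P')\le\frac2\pi\sum_{k\ge1}e^{-\pi^2k^2/(2a^2)} .$$
At $a=1.6$ these bounds are below $0.110$ and $0.093$ respectively. So the best constant in $D\le C\,(TV+\mathrm{err}(P)+\mathrm{err}(P'))$ lies between $4.9$ and $74$.

**The linear rates.** Let $Q=N(0,1)$ and $w\le1/2$. The trivial clustering has $G_Q=0$. Cutting off a tail of mass $w$ gives a clustering at distance $w$ from it, with $G_Q\le4w$. Similarly, splitting $N(0,1)$ into two identical components of weights $w$ and $1-w$ gives $TV=0$ and $D=\mathrm{err}(P')=w$.

## 4 Discussion

**Comparison with robust identifiability results.** For spherical mixtures, Regev and Vijayaraghavan [25] proved identifiability with polynomial losses at separation of order $\sqrt{\log K}$, and showed that it can fail below this order. Kwon and Caramanis [18] obtained nearly optimal sample bounds in that regime. For general covariances, Diakonikolas, Kane and Stewart [13, Appendix B] treat mixtures whose pairwise overlaps are small in terms of $K$ and the target accuracy. The algorithms of [4, 12] require overlap and contamination below a function of $K$ or of the smallest weight. Without separation, [3, 19] give powers of the total variation distance whose exponents depend on $K$. Theorems 6 and 7 replace the pairwise conditions by a single condition on classification error and remove the dependence on $K$. They do not replace [3, 19] for heavily overlapping components.

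The linear inverse bound of Ho and Nguyen [15] has an unspecified constant depending on the mixture. For a common known covariance, Nguyen, Le, Rinaldo and Ho [24] make the roles of separation and weight explicit, with constants that depend on $K$ and on the radius of the parameter space. Zhou, Xu, Fazel and Du [28] prove a statement of the same kind as Theorem 8 for separated location mixtures.

**Related problems.** Guarantees of the form of Corollary 5 are due to Meilă [21] for K-means, and were developed through convex relaxations in [22]. Here the entropy $H(Q)$ takes the place of the spectral lower bound on the loss in [21], and the competitor may have any number of clusters. Aragam, Dan, Xing and Ravikumar [1] study the identifiability of nonparametric clusters under a separation condition. Boedihardjo and Xie [6] study when two log-concave components can be told apart.

**Origin of the method.** The localization lemma, and the charging of intervals to neighbouring gaps under a unimodal weight, come from Lovász and Simonovits [20]; see also [17]. Localization was combined with Remez-type inequalities to study the level sets of one polynomial by Carbery and Wright [9], Nazarov, Sodin and Volberg [23], and Fradelizi [14]. To our knowledge, the many-set inequality of Theorem 3 and its application to mixtures are new.

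**Limitations.** The constants are not optimized, and the threshold $10^{-11}$ is surely far from the truth. Unlike the guarantees of [22], ours come with no efficient algorithm: we do not know how to compute $h_K$ or $\hat P$ in polynomial time. We also do not know the correct dependence on $K'$ in Theorem 8.

## A Proof of Main Results

### A.1 Proof of Theorem 3

We use two classical results.

*Remez inequality* [7, Theorem 5.1.1]. Let $u$ be a real polynomial of degree at most $m$ and $V$ a bounded interval. If $|u|\le1$ on a subset of $V$ of measure $\theta|V|>0$, then $\sup_V|u|\le T_m(2/\theta-1)$.

*Localization lemma* [17, 20]. Let $F_1,F_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are $y,z\in\mathbb R^d$ and an affine function $l:[0,1]\to[0,\infty)$ such that
$$\int_0^1l(s)^{d-1}F_k\big((1-s)y+sz\big)\,ds>0,\qquad k=1,2.$$

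Put $\beta=2/(\kappa-1)$ and $A=\bigcup_jA_j$. The sets $A_j$ are open. Their closures are pairwise disjoint because $\lambda>1$.

**Step 1: reduction to two groups.** Divide the sets $A_j$ into two groups, with unions $S_1$ and $S_2$. We will show that every such division satisfies
$$\min\{\gamma(S_1),\gamma(S_2)\}\le\beta\,\gamma(B).\tag{6}$$
This suffices. Assign the sets one at a time to the currently lighter group. The final masses differ by at most $\max_j\gamma(A_j)$, so the lighter one is at least $\frac12\big(\sum_j\gamma(A_j)-\max_j\gamma(A_j)\big)$.

**Step 2: localization.** Suppose that (6) fails, and let $\varphi$ be the density of $\gamma$, which is continuous. The functions $(\mathbf 1_{S_k}-\beta\mathbf 1_B)\varphi$ are lower semicontinuous, since $S_k$ is open and $B$ is closed. Both have positive integrals. Apply the localization lemma and pull all sets and polynomials back to $[0,1]$. We obtain a measure $\nu$ on $[0,1]$, with a continuous log-concave density $\omega$, such that
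$$\nu(S_1)>\beta\nu(B)\qquad\text{and}\qquad\nu(S_2)>\beta\nu(B).\tag{7}$$

Each $A_j$ is now a finite union of intervals. List all these intervals from left to right, and call a maximal block of consecutive intervals with the same label a *run*. Let $R_k=[a_k,b_k]$, $k=1,\dots,n$, be the closed convex hulls of the runs, in order. They are pairwise disjoint.

**Step 3: one run.** Let $k\ge2$, and let $j$ be the label of run $k$. The point $b_{k-1}$ lies in the closure of a set with another label, so $|u_j(b_{k-1})|\ge\lambda$. On $A\cap(b_{k-1},b_k]$ we have $|u_j|<1$.

For $x\in(b_{k-1},b_k]$, let $\theta$ be the fraction of $[b_{k-1},x]$ occupied by $A$. If $\theta>0$, the Remez inequality gives $T_m(\kappa)\le T_m(2/\theta-1)$. In all cases $\theta\le2/(\kappa+1)$, which means that
$$|A\cap[b_{k-1},x]|\le\beta\,|B\cap[b_{k-1},x]|\qquad\text{for all }x\in[b_{k-1},b_k].\tag{8}$$
For $k<n$, the mirror image of (8) holds on the intervals $[x,a_{k+1}]$ with $x\in[a_k,a_{k+1}]$.

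**Step 4: the weight.** Let $x_0$ maximize $\omega$ over $\bigcup_kR_k$, say $x_0\in R_{k_0}$. Put $\tilde\omega=\min\{\omega,\omega(x_0)\}$. Then $\tilde\omega\le\omega$, with equality on $A$. The function $\tilde\omega$ is quasi-concave and maximal at $x_0$. So it is nondecreasing to the left of $x_0$ and nonincreasing to the right.

For $k>k_0$, the nonempty superlevel sets of $\tilde\omega$ in $[b_{k-1},b_k]$ are intervals starting at $b_{k-1}$. Integrating (8) over the levels gives
$$\nu(A\cap R_k)\le\beta\,\nu\big(B\cap[b_{k-1},b_k]\big).$$
In the same way, $\nu(A\cap R_k)\le\beta\,\nu(B\cap[a_k,a_{k+1}])$ for $k<k_0$. The intervals on the right have disjoint interiors, so $\nu(A\setminus R_{k_0})\le\beta\nu(B)$. One of $S_1,S_2$ does not meet $R_{k_0}$. This contradicts (7). ∎

### A.2 Comparing two mixtures

For $t>1$ and $\kappa>1$, define
$$\lambda=2\kappa^2-1,\qquad b=\frac4{\kappa-1},\qquad\Gamma=b+(1+b)\,t^\lambda .$$

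**Lemma 11.** *Let $P,P'$ be mixtures whose weights need not sum to one. Let $I,J$ be any clusterings with values in $[K]$ and $[K']$. Put*
$$f(x)=f_{I(x)}(x),\quad g(x)=g_{J(x)}(x),\quad r=p-f,\quad r'=p'-g,\quad\rho=\int(r+r'),$$
*and let $W=\{f\ge tg\}\cup\{g\ge tf\}$. There is a matching $M$ such that*
$$Z:=\int_{\{(I,J)\notin M\}}\min\{f,g\}\ \le\ \Big(b+\frac1{1+t}\Big)\int_W(f+g)+\Gamma\rho.\tag{9}$$
*Consequently,*
$$Z\le\frac{b(1+t)+1}{t-1}\,\|f-g\|_1+\Gamma\rho\qquad\text{and}\qquad Z\le\frac{b(1+t)+1}{(\sqrt t-1)^2}\,h^2(f,g)+\Gamma\rho.\tag{10}$$

*Proof.* For each $i$, apply Theorem 3 to the measure with density $f_i$ and the quadratic polynomials $u_j=\log(g_j/f_i)/\log t$. Call the resulting sets $A_{ij}$ and $B_i$. We obtain an index $\tau(i)$ with
$$\sum_{j\ne\tau(i)}\int_{A_{ij}}f_i\le b\int_{B_i}f_i .$$

Let $V=\{r'\ge t^{-\lambda}f\}$, so that $\int_Vf\le t^\lambda\int r'$. At a point $x\notin W\cup V$ we have $1/t<g/f<t$, and $g_k\le r'<t^{-\lambda}f$ for every $k\ne J(x)$. Hence $x\in A_{I(x)J(x)}$.

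Splitting each $B_i$ according to whether $I=i$ therefore gives
$$\sum_i\int_{B_i}f_i\le\int r+\int_{W\cup V}f .$$
The same observation gives
$$\int_{\{J\ne\tau(I)\}\setminus W}f\ \le\ \int_Vf+\sum_i\sum_{j\ne\tau(i)}\int_{A_{ij}}f_i\ \le\ b\int_Wf+b\int r+(1+b)\,t^\lambda\int r'.$$

Exchanging the two mixtures yields a map $\tau':[K']\to[K]$ and the corresponding bound on $\int_{\{I\ne\tau'(J)\}\setminus W}g$. The set
$$M=\{(i,j):\tau(i)=j,\ \tau'(j)=i\}$$
is a matching. Outside $W$, the integral defining $Z$ is at most the sum of the two bounds. On $W$ we have $\min\{f,g\}\le(f+g)/(1+t)$. This proves (9).

For (10), note that on $W$
$$f+g\le\frac{1+t}{t-1}\,|f-g|\qquad\text{and}\qquad f+g\le\frac{1+t}{(\sqrt t-1)^2}\,(\sqrt f-\sqrt g)^2.\qquad∎$$

### A.3 Stability of clusterings and of parameters

*Proof of Theorem 4.* Take any mixtures $P,P'$ with the labels of $I,J$, and use the notation of Lemma 11. Put $\alpha=h^2(Q,f)+h^2(Q,g)$. By (1), the infimum of $\alpha+\rho$ over $P,P'$ is $G_Q(I)+G_Q(J)$.

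Choose $t=9/4$ and $\kappa=3/2$. Then $b=8$, $t^\lambda=(3/2)^7$ and $\Gamma<162$. Since $h^2(f,g)\le2\alpha$, the second bound in (10) gives
$$Z\le108\,h^2(f,g)+162\rho\le216(\alpha+\rho).$$
At each point $\min\{f,g\}$ equals $f$ or $g$, so $h^2(Q,\min\{f,g\})\le\alpha$. Therefore
$$Q\big((I,J)\notin M\big)\le(\sqrt Z+\sqrt\alpha)^2\le(\sqrt{216}+1)^2(\alpha+\rho)\le250(\alpha+\rho).\qquad∎$$

*Proof of Corollary 5.* The difference $\mathrm{Loss}(I,P)-H(Q)$ is the Kullback–Leibler divergence of the law of $(I(X),X)$, $X\sim Q$, from the labelled law of $P$. It is at least their squared Hellinger distance, and hence at least $G_Q(I)$. The same holds for $(J,P')$. Apply Theorem 4. ∎

*Proof of Theorem 6.* For later use we allow weights that do not sum to one, with $TV=\frac12\|p-p'\|_1$. Apply Lemma 11 to $I_P$ and $I_{P'}$. Then $\rho=\mathrm{err}(P)+\mathrm{err}(P')$ and $\|f-g\|_1\le2TV+\rho$. The definition of $D$ gives
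$$\begin{aligned}2D&\le\int(p+p')-2\sum_{(i,j)\in M}\int\min\{f_i,g_j\}\\&\le\int(f+g)+\rho-2\int\min\{f,g\}+2Z\ =\ \|f-g\|_1+\rho+2Z .\end{aligned}$$
With $C_1=(b(1+t)+1)/(t-1)$, the first bound in (10) now yields
$$D\le(1+2C_1)\,TV+(1+C_1+\Gamma)\,\rho .$$

For (3), take $t=4/3$ and $\kappa=2$. Then $b=4$, $\lambda=7$, $C_1=31$ and $\Gamma<42$.

For (4), take $t=1+4/\eta$ and $\kappa=1+24/\eta$. Then $b=\eta/6$ and $(1+t)/(t-1)\le3/2$, so $C_1\le\eta/2$. Also $\lambda\log t\le C\eta^{-2}\log(2/\eta)$. ∎

### A.4 Removing the additive term

*Proof of the upper bounds in Theorem 7.* Let $(\psi_i)$ and $(\psi'_j)$ be as in Definition 2, and put
$$S=\{(i,j):TV(\varphi_i,\varphi'_j)\le10^{-7}\}.$$
Distinct components of the same mixture are at total variation distance at least $1-2\epsilon$, so $S$ is a matching. Let $R,R'$ be the unnormalized mixtures formed by the components that $S$ leaves unmatched. Put
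$$F_{ij}=f_i-g_j,\qquad F_0=R-R',\qquad N_S=\sum_{(i,j)\in S}\|F_{ij}\|_1,\qquad D_0=D(R,R').$$
Then $p-p'=F_0+\sum_SF_{ij}$ and $2D(P,P')\le N_S+2D_0$.

The functions $\chi_{ij}=\psi_i\psi'_j$, for $(i,j)\in S$, and $\chi_0=1-\sum_S\chi_{ij}$ are nonnegative and sum to one. For $a\in S\cup\{0\}$, multiply the inequality $|p-p'|\ge|F_a|-\sum_{a'\ne a}|F_{a'}|$ by $\chi_a$. Integrating and summing over $a$ gives
$$2TV(P,P')\ge\sum_a\Big(\|F_a\|_1-2\int(1-\chi_a)|F_a|\Big).\tag{11}$$

**The close pairs.** Fix $(i,j)\in S$. Write $v=TV(\varphi_i,\varphi'_j)$ and $\ell=\log(\varphi'_j/\varphi_i)$. By Lemma 12, the norms of $\ell$ in $L^2(\varphi_i)$ and in $L^2(\varphi'_j)$ are at most $740v$. In particular, their squares are below $6\cdot10^{-9}$.

We have $1-\chi_{ij}\le(1-\psi_i)+(1-\psi'_j)$, and on $\{|\ell|\le s\}$ the two densities agree within a factor $e^s$. By Chebyshev's inequality, both $\int(1-\chi_{ij})\varphi_i$ and $\int(1-\chi_{ij})\varphi'_j$ are at most
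$$\delta:=\inf_{s>0}\big[(1+e^s)\epsilon+6\cdot10^{-9}s^{-2}\big].$$

Since $|\varphi_i-\varphi'_j|\le|\ell|(\varphi_i+\varphi'_j)$, the Cauchy–Schwarz inequality gives
$$\int(1-\chi_{ij})|\varphi_i-\varphi'_j|\le1480\,v\sqrt\delta .$$
Write $F_{ij}=(\pi_i-\pi'_j)\varphi_i+\pi'_j(\varphi_i-\varphi'_j)$ and use Lemma 12(a). We obtain
$$\int(1-\chi_{ij})|F_{ij}|\le\theta\,\|F_{ij}\|_1,\qquad\theta:=\delta+1480\sqrt\delta .$$
The choice $s=1$ shows that $\theta\le1/8$. The choice $s=\frac12\log(1/\epsilon)$ shows that $\theta\le C/\log(1/\epsilon)$.

**The remaining components.** Let $m_0$ be the sum of the masses of $R$ and $R'$. By Lemma 12(a), any component of $R$ and any component of $R'$ satisfy $\|f_i-g_j\|_1\ge10^{-7}(\pi_i+\pi'_j)/2$. Hence $m_0\le4\cdot10^7D_0$. Put $\epsilon_1=4\cdot10^7\epsilon\le4\cdot10^{-4}$.

For a component $i$ of $R$ we have $1-\chi_0\le1-\psi_i$, and similarly for $R'$. Together with Definition 2, this gives
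$$\int(1-\chi_0)|F_0|\le\epsilon m_0\le\epsilon_1D_0,\qquad\mathrm{err}(R)+\mathrm{err}(R')\le\epsilon m_0\le\epsilon_1D_0 .$$

Let $c_1,c_2$ be the two coefficients in either (3) or (4). That inequality, applied to $R$ and $R'$, gives
$$\|F_0\|_1\ge2D_0(1-c_2\epsilon_1)/c_1 .$$
If $R$ or $R'$ is empty this bound is immediate, since then $\|F_0\|_1=2D_0$.

**Conclusion.** Substituting in (11), we get
$$TV(P,P')\ge\min\Big\{1-2\theta,\ \frac{1-c_2\epsilon_1}{c_1}-\epsilon_1\Big\}\,D(P,P').$$
With $(c_1,c_2)=(63,74)$ the minimum exceeds $1/70$.

For small $\epsilon$, use (4) with $\eta=C'\sqrt{\log\log(1/\epsilon)/\log(1/\epsilon)}$. If the absolute constant $C'$ is large enough, then $c_2\le\epsilon^{-1/2}$, and the minimum is at least $1-C\eta$. For the remaining values of $\epsilon$, the claim follows from $\Lambda(\epsilon)\le70$ after enlarging $C$. ∎

Combined with the robust density estimator of [2], this shows that $\tilde O(Kd^2/\eta^2)$ samples suffice to learn any $K$-component $P\in\mathcal M(10^{-11})$ to error $O(\eta)$ in $D$, from any source within total variation $\eta$ of $P$. One replaces the density estimate by a nearly closest member of the class.

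### A.5 Unrestricted competitors

*Proof of Theorem 8.* Let $I=I_P$, $f=\max_if_i$, $r=p-f$ and $U=K'/\xi\ge1$. For each $j$, apply Theorem 3 to the measure with density $g_j$, taking
$$u_i=\frac{2\log(f_i/g_j)-\log(U/6)}{\log(6U)},\qquad\kappa^2=1+\frac{\log2}{\log(6U)} .$$
Then $|u_i|<1$ means $1/6<f_i/g_j<U$, and $u_i<-\lambda$ means $f_i/g_j<1/12$. Since $\sqrt{1+x}-1\ge(\sqrt2-1)x$ on $[0,1]$, we have $4/(\kappa-1)\le14\log(6U)$.

Define
$$E_j=\{f\ge Ug_j\}\cup\{r\ge g_j/12\}\cup\{p\le p'/4\}.$$
Outside $E_j$ we have $f=p-r>g_j/4-g_j/12=g_j/6$, and so $x\in A_{I(x)}$. In particular, $B\subset E_j$. Theorem 3 gives an index $\tau(j)$ with
$$\int_{\{I\ne\tau(j)\}}g_j\le\big(1+14\log(6U)\big)\int_{E_j}g_j .$$

On $\{p\le p'/4\}$ we have $p'\le4(\sqrt{p'}-\sqrt p)^2$. Bounding the three parts of $E_j$ in turn,
$$\sum_j\int_{E_j}g_j\le\frac{K'}U+12K'\,\mathrm{err}(P)+4h^2(P,P')\le13\xi .$$
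Hence $\sum_j\int_{\{I\ne\tau(j)\}}g_j\le195\,\xi\log(6U)$.

The left side of (5) is the total variation distance between the labelled law of $P$ and the labelled law of $P'$ with its labels mapped by $\tau$. Pass from one to the other through the laws of $(I(X),X)$ under $P$ and under $P'$. The three steps cost at most $\mathrm{err}(P)\le\xi$, $TV(P,P')$ and $195\,\xi\log(6U)$. This proves (5).

If $i$ is not in the image of $\tau$, the left side of (5) is at least $\pi_i$. The last two assertions follow. ∎

### A.6 Finite samples

*Proof of Theorem 10(a).* Put $a=h_K(Q,P)$, $a'=h_K(Q,P')$ and $L=L_Q(P)+L_Q(P')$. Apply Lemma 11 to $I_P,I_{P'}$ with $t=9/4$ and $\kappa=3/2$, so that $L=a^2+a'^2+\rho$.

Let $W_+=\{f\ge tg\}\in\mathcal W_K$ and $F=\int_{W_+}f$. Then $P'(W_+)\le\frac49F+\mathrm{err}(P')$, and so
$$\sqrt F\le\sqrt{P(W_+)}\le\sqrt{P'(W_+)}+a+a'\le\tfrac23\sqrt F+\sqrt{\mathrm{err}(P')}+a+a'.$$
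Hence $F\le27\,(\mathrm{err}(P')+a^2+a'^2)$. Also $\int_{W_+}(f+g)\le\frac{13}9F$. Adding the symmetric bound gives
$$\int_W(f+g)\le39\rho+78(a^2+a'^2).$$
Since $b+1/(1+t)=108/13$, inequality (9) yields
$$Z\le486\rho+648(a^2+a'^2)\le648L .$$

Let $E=\{(I_P,I_{P'})\notin M\}\in\mathcal W_K$. Outside $W_+$ we have $f\le t\min\{f,g\}$, so
$$P(E)\le\mathrm{err}(P)+F+\tfrac94Z\le1486L .$$
Finally, $Q(E)\le(\sqrt{P(E)}+a)^2\le1600L$. ∎

*Proof of Theorem 10(b).* Let $\mathcal S(n)$ be the largest number of subsets that $\mathcal W_K$ cuts out of $n$ points. Fix the two numbers of components and the matching. Membership of a point in either type of set is then determined by the signs of at most $3K^2$ quantities:
$$\log(f_i/f_k),\qquad\log(g_j/g_k),\qquad\log(f_i/g_j)-\log\tfrac94 .$$
These are affine functions of the coefficients of the quadratics $\log f_i$ and $\log g_j$, of which there are at most $K(d+1)(d+2)$. A family of $m$ affine functions on $\mathbb R^N$ has at most $(2m+1)^N$ sign patterns, and there are at most $(K+1)^K$ matchings. Therefore $\log\mathcal S(2n)\le CKd^2\log(2nK)$.

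The Vapnik–Chervonenkis relative deviation inequalities [8, Theorem 5.1] state that, with probability at least $1-\delta$, every $W\in\mathcal W_K$ satisfies
$$|Q(W)-Q_n(W)|\le2\sqrt{\max\{Q(W),Q_n(W)\}\,\frac{\log\mathcal S(2n)+\log(8/\delta)}n}.$$
On this event $h_K^2(Q,Q_n)\le C\zeta_n$. So each of $L_Q$ and $L_{Q_n}$ is at most twice the other plus $C\zeta_n$.

Given $J$, choose a mixture $P$ with $\sum_ih^2(Q|_{\{J=i\}},f_i)\le s:=G_Q(J)+1/n$. Then $h^2(Q,P)\le s$, and $\mathrm{err}(P)\le s$ by (1). Thus $L_Q(P)\le2s$, and the choice of $\hat P$ gives $L_Q(\hat P)\le C(s+\zeta_n)$.

Part (a) now gives $d_Q(I_{\hat P},I_P)\le C(s+\zeta_n)$. Theorem 4 and (2) give $d_Q(I_P,J)\le Cs$. The triangle inequality completes the proof. ∎

### A.7 Lower bounds

Both proofs use the densities $u_s,v_s$ and the periodic function $\vartheta$ of Lemma 13.

*Proof of the lower bound in Theorem 7.* Take $a=\sqrt{2\log(1/\epsilon)}$, so that $2\Phi(-a)\le\epsilon$. The single Gaussian $u_s$ and the mixture $v_s$ both lie in $\mathcal M(\epsilon)$. As $s\to\infty$ we have $D(u_s,v_s)\ge1-\max_kw_k\to1$.

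For $x^2\le\log(2a^2/\pi)$ we have $\vartheta(x)\ge2a\phi(x)\ge1$. Lemma 13 therefore gives
$$\lim_{s\to\infty}TV(u_s,v_s)=1-\frac1{2a}\int_{-a}^a\min\{1,\vartheta\}\le1-\frac{\sqrt{\log(2a^2/\pi)}}a .$$
Hence $\Lambda(\epsilon)-1\ge\sqrt{\log(2a^2/\pi)}/a$. Since $2a^2/\pi\ge\log(1/\epsilon)$, the claim follows. ∎

*Proof of Proposition 9.* Fix a large $a$ and put $d=\lceil e^{a^2/2}\rceil$. Define
$$P=v_s^{\otimes d},\qquad P'=\frac1d\sum_{k=1}^dv_s^{\otimes(k-1)}\otimes u_s\otimes v_s^{\otimes(d-k)},$$
each expanded as a Gaussian mixture. Rounding every coordinate shows that $P\in\mathcal M(2d\,\Phi(-a))$, and $2d\,\Phi(-a)\le2/a$.

Let $z_s=\int u_s\vartheta$, which tends to $1$ as $s\to\infty$. Replacing $v_s$ by $\bar v_s=u_s\vartheta/z_s$ changes both densities by $o(1)$ in $L^1$. After this replacement, the likelihood ratio of $P'$ to $P$ is the average of the variables $Y_k=z_s/\vartheta(x_k)$. Under $\bar v_s^{\otimes d}$ these are independent with mean one.

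Since $\vartheta\ge2a\phi(a)$, we have $0\le Y_k\le2d/a$ for large $s$. Their average thus has variance at most $2/a$, and
$$2TV(P,P')\le\sqrt{2/a}+o(1).$$

Finally, with $a$ and $d$ fixed, $K'=O((s\log s)^{d-1})$ and $\max_i\pi_i=O(s^{-d})$. So $K'\max_i\pi_i\to0$. This quantity bounds $K'/K$. It also bounds the total weight of the components of $P$ that can be matched, or that lie in the image of any $\tau$. Choosing first $a$ and then $s$ large proves the proposition. ∎

## B Auxiliary Lemmas

Part (b) of the next lemma is a standard type of estimate; compare [11]. We include a proof to fix the constant.

**Lemma 12.** *Let $\varphi,\varphi'$ be Gaussian densities, and put $v=TV(\varphi,\varphi')$ and $\ell=\log(\varphi'/\varphi)$.*

*(a) For $\pi,\pi'>0$, both $|\pi-\pi'|$ and $\max\{\pi,\pi'\}\,v$ are at most $\|\pi\varphi-\pi'\varphi'\|_1$.*

*(b) The norm $\sigma=\|\ell\|_{L^2(\varphi)}$ satisfies $\min\{1,\sigma\}\le740\,v$. For $\varphi=\varphi_i$ and $\varphi'=\varphi'_j$ we have $\Delta_{ij}\le\sigma$.*

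*Proof.* (a) The first bound follows by integrating $\pi\varphi-\pi'\varphi'$. For the second,
$$2\pi v=\|\pi\varphi-\pi\varphi'\|_1\le\|\pi\varphi-\pi'\varphi'\|_1+|\pi-\pi'|,$$
and the same holds with $\pi'$ in place of $\pi$.

(b) The function $\ell$ is a polynomial of degree at most two. Gaussian hypercontractivity [16, Theorem 5.10] gives $\mathbb E_\varphi\ell^4\le81\sigma^4$. By the Paley–Zygmund inequality, $|\ell|\ge\sigma/2$ with probability at least $(3/4)^2/81=1/144$. Hence
$$2v=\mathbb E_\varphi|1-e^\ell|\ge\frac{1-e^{-\sigma/2}}{144}\ge\frac{1-e^{-1/2}}{144}\min\{1,\sigma\},$$
which gives the first claim. Substituting $x=\mu_i+\Sigma_i^{1/2}z$, with $z$ standard normal, shows that $\mathrm{Var}_{\varphi_i}(\ell)=\Delta_{ij}^2$. ∎

**Lemma 13.** *Fix $a>0$. Let $\phi$ be the standard normal density and $u_s$ the density of $N(0,s^2)$. Put*
$$\vartheta(x)=2a\sum_{k\in\mathbb Z}\phi(x-2ak),\qquad v_s(x)=\sum_{|k|\le s\log s}w_k\,\phi(x-2ak),$$
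*where the weights $w_k$ are proportional to $u_s(2ak)$ and sum to one. Then $v_s\in\mathcal M(2\Phi(-a))$. As $s\to\infty$, we have $\max_kw_k=O(1/s)$ and $\|v_s-u_s\vartheta\|_1\to0$. Moreover, $\int u_sF\to\frac1{2a}\int_{-a}^aF$ for every bounded measurable $F$ of period $2a$.*

*Proof.* Rounding to the nearest multiple of $2a$ gives the first claim. The Riemann sums $\sum_k2a\,u_s(2ak)$ tend to one, whether taken over all $k$ or over $|k|\le s\log s$. This gives the bound on $w_k$. It also shows that $v_s$ differs by $o(1)$ in $L^1$ from $\sum_{k\in\mathbb Z}2a\,u_s(2ak)\,\phi(\cdot-2ak)$.

A point lies in at most $1+|y|/(2a)$ of the segments joining $2ak$ to $2ak+y$. Therefore
$$\sum_k2a\,|u_s(2ak+y)-u_s(2ak)|\le(2a+|y|)\,\|u_s'\|_1\le\frac{2a+|y|}s .$$
Integrating against $\phi(y)$ proves that $\|v_s-u_s\vartheta\|_1\to0$. The same estimate shows that $\sum_k2a\,u_s(2ak+y)\to1$ uniformly for $|y|\le a$, which gives the last claim. ∎
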